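# On the Cost of Kernel Learning from Noisy Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum kernel methods, and for kernels defined by simulation, a kernel value has to be measured. Each measurement, called a shot, is unbiased and has constant variance. Existing analyses bound the number of shots used by particular algorithms and leave open how many are needed. In this paper, we determine that number. To predict within $\varepsilon$ of the best function of kernel norm at most $R$, order $R^6/\varepsilon^4$ training shots are necessary and sufficient for the squared and logistic losses. The order is $R^6/\varepsilon^6$ for the absolute, quantile and support vector regression losses, and power losses interpolate between the two. The lower bound allows predictors of any form, and it allows each prediction to cost as much as training, up to a logarithmic factor. We also show that training a support vector machine with penalty $\lambda$ to accuracy $\varepsilon$ takes $\Theta((\lambda\varepsilon)^{-3})$ shots.

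## 1 Introduction

A kernel method sees its inputs only through their pairwise similarities, and in some applications these cannot be computed exactly. A quantum kernel is the overlap of two states, and one run of a circuit returns a single random bit whose mean determines that overlap [9]. A kernel defined as an expectation over a simulator behaves in the same way. For such kernels, the main cost of learning is the number of measurements, or *shots*.

Several upper bounds are known for a support vector machine (SVM) trained on $n$ examples. Liu et al. [12] established robustness to noise with order $n^4$ shots per entry of the Gram matrix. Gentinetta et al. [7] recovered the decision function to accuracy $\delta$ with $O(n^{4.67}/\delta^2)$ shots through the dual problem. Through the primal problem they obtained $O(\min\{n^2/\delta^6,\delta^{-10}\})$ shots, under an empirically motivated assumption. To our knowledge, no matching upper and lower bounds have been given.

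Lower bounds have been studied when kernel values are exact. Cesa-Bianchi et al. [4] considered the training objective, and Fernández et al. [6] considered its minimizer. Both require the algorithm to return a coefficient vector, and both raise the question of predictive error. That criterion is harder to handle, because a good predictor need not be a kernel expansion and may postpone its work until the test point arrives.

To illustrate the question, suppose that we compete with the unit ball of the kernel space and aim at the statistical accuracy $n^{-1/2}$. With exact evaluations, the $n^2$ entries of the Gram matrix suffice for any convex Lipschitz loss. About $n^{3/2}$ entries suffice for well-specified least squares [14]. We show that, with noise, the right number is $n^2$ shots for least squares and $n^3$ shots for least absolute deviations. An unlimited supply of labelled examples does not reduce either number.

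More generally, for a loss of order $p\in[1,2]$ in the sense of Section 3.1, the answer is
$$R^6\,\varepsilon^{-2-4/p}.$$
The upper bounds average many cheap estimates whose bias has been removed. The lower bound is the main contribution. It uses a Gaussian mixture in which a nearly irrelevant block of coordinates masks the relevant block from the test point.

Section 2 sets up the model and the algorithms. Section 3 proves the upper and lower bounds for prediction. Section 4 treats SVM training, and Section 5 lists what remains open.

## 2 Kernel Learning from Shots

### 2.1 Notations

Fix an interval $I$ with $[1/4,1/2]\subset I\subset[-1,1]$, a family of laws $(P_k)_{k\in I}$ on $\mathbb R$, a label set $\mathcal Y\subset[-1,1]$, and a nonnegative loss $\ell(a,y)$ with $\ell(0,\cdot)$ bounded. A *problem* consists of a positive semidefinite kernel $K:\mathcal X\times\mathcal X\to I$ and a distribution $\rho$ on $\mathcal X\times\mathcal Y$. We assume that $K$ is measurable and that its reproducing kernel Hilbert space $\mathcal H_K$ is separable. We write $K_x=K(x,\cdot)$ and $\mathcal E(f)=\mathbb E\,\ell(f(x),y)$.

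Let $(x_i,y_i)$, $i\ge0$, be independent draws from $\rho$. A *shot* at $(i,j)$ returns a fresh draw from $P_{K(x_i,x_j)}$. As in [4], the learner has no access to the inputs except through its queries. It may be randomized and adaptive, and it works in two phases.

- **Training.** The learner sees the labels $y_1,y_2,\ldots$ and takes shots at pairs of positive indices. On every problem, the expected number of these shots is at most $B$.
- **Prediction.** The learner takes at most $B'$ further shots at any pairs, which may now include the index $0$. It then outputs a number $\hat y$.

The learner is *$(R,\varepsilon)$-accurate* if, on every problem,
$$\mathbb E\,\ell(\hat y,y_0)\le\inf_{\|f\|_K\le R}\mathcal E(f)+\varepsilon .$$
Throughout, $R\ge1$, $0<\varepsilon\le1$, and
$$\tilde B=B+B'\log(B+B'+2).$$
The letters $c,C$ denote positive constants that depend only on the loss and may change from line to line.

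### 2.2 The Algorithms

Let $f=\sum_i\alpha_iK_{x_i}$ have *weight* $A=\sum_i|\alpha_i|$. A *probe* of $f$ at $x_j$ picks $i$ with probability $|\alpha_i|/A$, takes one shot at $(i,j)$, and multiplies the result by $A\operatorname{sign}(\alpha_i)$. Sampling the terms of a kernel expansion is a standard device [1]. A *level-$l$ estimate* of $f(x_j)$ is the mean of $2^l\lceil4A^2\rceil$ independent probes. If $A=0$, all estimates are zero.

The first algorithm is a divide-and-conquer method [17, 18] with segments of random length.

> **Algorithm 1** (squared loss). *Input:* $\lambda$, $m$.
>
> 1. Form $m$ disjoint segments of examples. Their lengths are independent copies of $T$, where $\mathbb P(T=t)=\lambda(1+\lambda)^{-t-1}$ for $t\ge0$.
> 2. On each segment, start from $f_0=0$. Given the next example $(x,y)$, compute a level-0 estimate $a$ of $f_t(x)$ and set $f_{t+1}=f_t-(a-y)K_x$.
> 3. Output the average $\bar f$ of the $m$ final iterates.

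For other losses, the derivative at an unbiased estimate is biased. We correct it with antithetic multilevel differences [3, 8], which have also been used for stochastic gradients [10]. A different correction, for analytic losses and noisy inputs, appears in [5]. Let $\ell'$ be the right derivative of $\ell$ in its first argument.

> **Algorithm 2** (Lipschitz losses). *Input:* $N$, $\gamma$, $L$, $\beta$.
>
> 1. Set $W=\sum_{l=0}^L2^{(1-\beta)l/2}$ and $s_l=\min\{1,W2^{-(1+\beta)l/2}\}$. Let $l_0$ be the largest $l\le L$ with $s_l=1$, and set $f_1=0$.
> 2. For $t=1,\ldots,N$, set $f_{t+1}=f_t-\gamma g_tK_{x_t}$, where
> $$g_t=\ell'(a,y_t)+\sum_{l=l_0+1}^{L}\frac{\chi_l}{s_l}\Delta_l,\qquad \Delta_l=\ell'\Big(\frac{a_l'+a_l''}2,y_t\Big)-\frac{\ell'(a_l',y_t)+\ell'(a_l'',y_t)}2 .$$
> Here $a$ is a level-$l_0$ estimate of $f_t(x_t)$, the numbers $a_l',a_l''$ are level-$(l-1)$ estimates of it, and $\chi_l$ is Bernoulli with mean $s_l$. All are drawn independently, and $\Delta_l$ is computed only if $\chi_l=1$.
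> 3. Output $\bar f=N^{-1}\sum_{t=1}^Nf_t$.

Both algorithms predict with the mean of $B'$ probes of $\bar f$ at $x_0$.

## 3 Shot Complexity of Prediction

### 3.1 Preliminaries and Assumptions

We use the following conditions, in which $p\in[1,2]$.

**A1.** Each $P_k$ has mean $k$ and fourth moment at most 16. For some $\kappa>0$ and all $k,k'\in[1/4,1/2]$, we have $\mathrm{KL}(P_k\|P_{k'})\le\kappa(k-k')^2$.

**A2.** Each $\ell(\cdot,y)$ is convex and 1-Lipschitz, and $|\ell'(a,y)-\ell'(a',y)|\le H|a-a'|^{p-1}$ for a constant $H\ge1$.

**A3.** There are constants $c_0,C_0>0$, $r\in(1,2]$ and $q\ge1$ with the following property. For every $u\in(0,1/2]$, there are label distributions $Q_+,Q_-$ whose centred risks $L_\tau(a)=\mathbb E_{y\sim Q_\tau}[\ell(a,y)-\ell(0,y)]$ satisfy
$$L_\tau(a)\le-c_0\tau a+C_0u^p|a/u|^r, \tag{1}$$
$$\tfrac{1+\pi}2L_+(a)+\tfrac{1-\pi}2L_-(a)\ge-C_0u^p\,|\pi/u^{p-1}|^q \tag{2}$$
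for all $a\in\mathbb R$, $\tau=\pm1$ and $\pi\in[-1,1]$.

Condition A1 holds for Bernoulli shots, for the $\pm1$ outcomes of a swap test, and for standard Gaussian noise. Condition A2 is used only in the upper bound. It gives
$$0\le\ell(a',y)-\ell(a,y)-\ell'(a,y)(a'-a)\le H|a'-a|^p, \tag{3}$$
and every convex 1-Lipschitz loss satisfies it with $p=1$ and $H=2$.

Condition A3 is used only in the lower bound. It says that correlation with a hidden sign is rewarded, and that little can be gained when the sign is nearly unbiased. We verify it for the usual losses in Section 3.4.

We record two elementary lemmas.

**Lemma 1.** *Under A1, the mean $a$ of $k$ probes of a function $f$ of weight $A$ at $x$ satisfies*
$$\mathbb Ea=f(x),\qquad \mathbb E(a-f(x))^2\le4A^2/k,\qquad \mathbb E(a-f(x))^4\le CA^4/k^2 .$$

*Proof.* One probe has mean $f(x)$, second moment at most $4A^2$ and fourth moment at most $16A^4$. The claims follow by expanding the moments of a sum of independent centred variables. ∎

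**Lemma 2.** *Let $\tau$ be a uniform sign, and let $Z$ have law $\mathbb P_\pm$ given $\tau=\pm1$. Then $\mathbb E\big(\mathbb E[\tau\mid Z]^2\big)\le\mathrm{KL}(\mathbb P_+\|\mathbb P_-)$.*

*Proof.* In terms of densities, the left side is $\frac12\int(p_+-p_-)^2/(p_++p_-)$. This is at most $\int(\sqrt{p_+}-\sqrt{p_-})^2$, which is at most the divergence [16, Lemma 2.4]. ∎

We also use the chain rule for adaptive experiments. The divergence between two laws of a transcript equals the expected sum, under the first law, of the divergences of the individual shots.

### 3.2 Upper Bounds

#### 3.2.1 The Squared Loss

Averaging $m$ unbiased local estimators divides their squared error by $m$; see Xu et al. [17, Corollary 1]. The random segment length makes our local estimators exactly unbiased for ridge regression. The underlying link between geometric weights and the ridge penalty is due to Neu and Rosasco [13].

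**Theorem 1** (Squared Loss). *Suppose that A1 holds and $\ell(a,y)=(a-y)^2/2$. Algorithm 1 with $\lambda=\varepsilon/(2R^2)$ and $m=\lceil4/\varepsilon\rceil$ is $(R,\varepsilon)$-accurate with $B\le CR^6\varepsilon^{-4}$ and $B'\le CR^4\varepsilon^{-3}$.*

*Proof.* Continue the recursion of one segment indefinitely, independently of $T$. Any sequence $(u_t)$ of polynomial growth with $u_0=0$ satisfies
$$\mathbb Eu_{T+1}=(1+\lambda)\mathbb Eu_T. \tag{4}$$
Let $\mathcal C=\mathbb E[K_x\otimes K_x]$. Since $a$ is unbiased, $\mathbb Ef_{t+1}=\mathbb Ef_t-\mathcal C\,\mathbb Ef_t+\mathbb E[yK_x]$. By (4), $(\mathcal C+\lambda)\mathbb Ef_T=\mathbb E[yK_x]$. Hence $\mathbb Ef_T$ is the minimizer $f_\lambda$ of $\mathcal E(f)+\lambda\|f\|_K^2/2$.

The conditional variance of $a$ is at most one, and $K(x,x)\le1$. Therefore
$$\mathbb E\|f_{t+1}\|_K^2-\mathbb E\|f_t\|_K^2\le\mathbb E\big[-2(a-y)f_t(x)+(a-y)^2\big]\le2-\mathbb Ef_t(x)^2. \tag{5}$$
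Averaging (5) over $T$ and using (4) gives $\mathbb Ef_T(x)^2\le2$. For $\|f\|_K\le R$, it follows that
$$\mathbb E\,\mathcal E(\bar f)=\mathcal E(f_\lambda)+\frac{\mathbb E(f_T(x)-f_\lambda(x))^2}{2m}\le\mathcal E(f)+\frac{\lambda R^2}2+\frac1m\le\mathcal E(f)+\frac\varepsilon2 .$$

We now count shots. Summing (5) gives $\sum_{s<t}\mathbb Ef_s(x)^2\le2t$. Since $\mathbb E(a-y)^2\le2\mathbb Ef_s(x)^2+3$, the squares of the first $t$ coefficients have expected sum at most $7t$. The weight $A_t$ of $f_t$ thus satisfies $\mathbb EA_t^2\le7t^2$, and
$$B\le m\sum_{t\ge0}(1+\lambda)^{-t-1}(28t^2+1)\le Cm\lambda^{-3}.$$
The weight of $\bar f$ has second moment at most $7\mathbb ET^2\le21/\lambda^2$. By Lemma 1, predicting with $B'=\lceil84/(\lambda^2\varepsilon)\rceil$ probes adds at most $\varepsilon/2$ to the risk. ∎

#### 3.2.2 Lipschitz Losses

**Theorem 2** (Lipschitz Losses). *Suppose that A1 and A2 hold. With suitable inputs, Algorithm 2 is $(R,\varepsilon)$-accurate with*
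$$B\le C\Lambda R^6\varepsilon^{-2-4/p},\qquad B'\le CR^4\varepsilon^{-2-2/p}.$$
*Here $\Lambda=1$ if $p<2$, or if $p=2$ and $\ell''$ is Lipschitz uniformly in $y$. In the remaining case, $\Lambda=\log^2(2/\varepsilon)$.*

*Proof.* Take $\beta=2$ when $p=2$ and $\ell''$ is Lipschitz, and $\beta=p-1$ otherwise. Let $L$ be the least integer with $H2^{-Lp/2}\le\varepsilon/3$.

Condition on $f_t$ and $(x_t,y_t)$. In either case $|\Delta_l|\le C|a_l'-a_l''|^\beta$, so Lemma 1 gives $\mathbb E\Delta_l^2\le C2^{-\beta l}$. The mean of $a_l'$ and $a_l''$ is a level-$l$ estimate. The expectations therefore telescope to $\mathbb Eg_t=\mathbb E\,\ell'(\hat a,y_t)$, where $\hat a$ is a level-$L$ estimate. By independence,
$$\mathbb Eg_t^2\le2+C\sum_{l>l_0}\frac{2^{-\beta l}}{s_l}\le2+C=:G^2 .$$

For any real $a_*$, convexity at $\hat a$ and (3) give
$$\ell(f_t(x_t),y_t)-\ell(a_*,y_t)\le\ell'(\hat a,y_t)\big(f_t(x_t)-a_*\big)+H|\hat a-f_t(x_t)|^p .$$
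Take $a_*=f(x_t)$ with $\|f\|_K\le R$. Since $\hat a$ has variance at most $2^{-L}$, taking full expectations yields
$$\mathbb E\,\mathcal E(f_t)-\mathcal E(f)\le\mathbb E\langle g_tK_{x_t},f_t-f\rangle_K+\varepsilon/3 .$$
Expanding $\|f_{t+1}-f\|_K^2$ shows that the expected inner products sum to at most $R^2/(2\gamma)+\gamma NG^2/2$. With $N=\lceil9G^2R^2/\varepsilon^2\rceil$ and $\gamma=R/(G\sqrt N)$, Jensen's inequality gives $\mathbb E\,\mathcal E(\bar f)\le\mathcal E(f)+2\varepsilon/3$.

Every $f_t$, and also $\bar f$, has weight at most $\gamma\sum_t|g_t|$, whose second moment is at most $R^2N$. With $B'=\lceil4R^2N2^L\rceil$, the prediction is unbiased for $\bar f(x_0)$ and has mean squared error at most $2^{-L}$. By (3), this adds at most $\varepsilon/3$ to the risk.

Finally, $\sum_{l\ge l_0}s_l2^l\le W^2$, so
$$B\le N(4R^2N+1)W^2\le CR^6\varepsilon^{-4}W^2 .$$
We have $2^L\le C\varepsilon^{-2/p}$. Thus $W^2\le C\varepsilon^{2-4/p}$ for $\beta<1$, while $W=L+1$ for $\beta=1$ and $W\le C$ for $\beta=2$. ∎

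### 3.3 Lower Bound

#### 3.3.1 A Family of Hard Problems

Fix an integer $D\ge2$ and numbers $b,\eta\in(0,1]$. Write points of $\mathbb R^{2D}$ as $x=(x',x'')$, with blocks of length $D$. We use the kernel
$$K(x,\tilde x)=\frac{1+\Gamma(x-\tilde x)}4,\qquad \Gamma(d)=e^{-|d|^2/2},$$
whose values lie in $[1/4,1/2]$. Set
$$\theta=\frac{b^2}D,\qquad \sigma=\frac{\eta b}D,\qquad S=\frac1D\operatorname{diag}(\eta^2I_D,I_D),\qquad \Sigma=S-\sigma^2I_{2D}.$$
Since $\theta\le1/2$, we have $S/2\preceq\Sigma\preceq S$.

Draw $\mu\sim N(0,\sigma^2I_{2D})$ once. Given $\mu$, generate the examples independently by
$$\tau_i\text{ a uniform sign},\qquad z_i\sim N(0,\Sigma),\qquad x_i=z_i+\tau_i\mu,\qquad y_i\sim Q_{\tau_i},$$
where $z_i$ is independent of $(\tau_i,y_i)$. For now, $Q_\pm$ are arbitrary. In this subsection and the next, expectations include the draw of $\mu$, and constants do not depend on $D,b,\eta$. We note that
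$$\mathbb E|\mu|^2\le2/D,\qquad \mathbb E|\mu|^4\le C/D^2 .$$

When $\eta$ is small, almost all the information on $\tau_i$ lies in the block $x_i'$, which has less noise. The kernel, however, is dominated by the block $x_i''$. We first show that $\mathcal H_K$ contains a function that uses the informative block.

**Proposition 1.** *For almost every $\mu$ there is $f_\mu\in\mathcal H_K$ with $\|f_\mu\|_K\le2\sqrt D/\eta$, such that*
$$\mathbb Ef_\mu(x_0)^2\le2,\qquad \mathbb E[\tau_0f_\mu(x_0)]\ge b/15 .$$

*Proof.* Let $w=(\sqrt D/\eta)(\mu'/|\mu'|,0)$ and $f_\mu(x)=\langle w,x\rangle\Gamma(x)$. We have $\Gamma(x-\tilde x)=\Gamma(x)\Gamma(\tilde x)e^{\langle x,\tilde x\rangle}$. Hence $K(x,\tilde x)-\frac14\Gamma(x)\Gamma(\tilde x)\langle x,\tilde x\rangle$ is positive semidefinite, and $\|f_\mu\|_K\le2|w|$. Also,
$$\mathbb Ef_\mu(x_0)^2\le\mathbb E\langle w,x_0\rangle^2\le1+D^2\sigma^2/\eta^2\le2 .$$

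Since $f_\mu$ is odd, a Gaussian integral gives
$$\mathbb E[\tau_0f_\mu(x_0)\mid\mu]=\frac{e^{-\langle\mu,(I+\Sigma)^{-1}\mu\rangle/2}}{\sqrt{\det(I+\Sigma)}}\,\langle w,(I+\Sigma)^{-1}\mu\rangle\ge\frac{\sqrt D\,|\mu'|\,e^{-|\mu|^2/2}}{2e\eta}.$$
The inequality uses $\operatorname{tr}\Sigma\le2$ and $\Sigma\preceq I$. Now apply $\sqrt D|\mu'|\ge\sum_{j\le D}|\mu_j|$ and integrate each coordinate. The expectation is at least
$$\frac{D\sigma}{2e\eta}\cdot0.79\,(1+\sigma^2)^{-D-1/2}\ge\frac b{15},$$
because a standard normal variable has mean absolute value above $0.79$, $D\sigma/\eta=b$, and $(D+1/2)\sigma^2\le5/8$. ∎

#### 3.3.2 Information Bound

Consider any learner with budgets $B,B'$. Let $Z$ consist of its random seed, the training labels, all its shots, and also the test input $x_0$. Let $\mathbb P_\pm$ be the law of $Z$ given $\tau_0=\pm1$.

**Proposition 2.** *Under A1,*
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le16\eta^2b^2+C\kappa\tilde B\,b^4/D^3 .$$

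*Proof.* Given $\tau_0$, the pair $(\mu,x_0)$ is Gaussian. The law of $x_0$ is $N(0,S)$ for either sign, and
$$\mu\mid x_0,\tau_0\sim N(\tau_0\nu,V),\qquad \nu=\theta(x_0',\eta^2x_0''),\qquad V=\sigma^2I-\sigma^4S^{-1}\succeq\tfrac12\sigma^2I .$$
Changing the sign therefore shifts $\mu$ by $2\nu$. We split this shift using
$$v=\theta(x_0',-\eta^2x_0'').$$
The vector $v$ is nearly orthogonal to $x_0$, so shots can hardly detect it. The remainder $\nu-v$ is small compared with the fluctuations of $\mu$.

When $\tau_0=1$, put $\tilde\mu=\mu$. When $\tau_0=-1$, put $\tilde\mu=\mu+2v$, which has conditional law $N(2v-\nu,V)$. Adjoining $\tilde\mu$ and $(z_i,\tau_i)_{i\ge1}$ to $Z$ can only increase the divergence. The chain rule and A1 then give
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le2\,\mathbb E\langle\nu-v,V^{-1}(\nu-v)\rangle+\kappa\,\mathbb E\Big[\sum_{\text{shots}}\delta^2\,\Big|\,\tau_0=1\Big]. \tag{6}$$
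Here $\delta$ is the change in the measured kernel value when $\mu$ is replaced by $\mu-2v$, with $x_0$ and $(z_i,\tau_i)_{i\ge1}$ held fixed.

Since $\nu-v=(0,2\theta\eta^2x_0'')$ and $\mathbb E|x_0''|^2=1$, the first term of (6) is at most $16\theta^2\eta^4/\sigma^2=16\eta^2b^2$.

For the second term, we condition on $\tau_0=1$ throughout. Consider a shot at $(i,j)$, and let $d=x_i-x_j$. The replacement moves $d$ by a multiple of $v$ of length at most $4|v|$. The Hessian of $\Gamma$ has norm at most one, so $|\delta|\le\Gamma(d)|\langle d,v\rangle|+2|v|^2$. Hence
$$\delta^2\le2\langle\Gamma(d)d,v\rangle^2+8|v|^4 . \tag{7}$$

*Training shots.* Condition on $\mu$, the training examples and the whole training phase. The vector $\Gamma(d)d$ is then fixed and has length at most one, while $z_0$ still has law $N(0,\Sigma)$. Moreover, $v$ is the image of $z_0+\mu$ under a fixed matrix of norm $\theta$. By (7), the conditional mean of $\delta^2$ is at most
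$$2\theta^2(1/D+|\mu|^2)+C\theta^4(1+|\mu|^4).$$
Given $\mu$, the expected number of training shots is at most $B$. Since $\theta^2\le1/D$, their total contribution to the sum in (6) is at most $CB\theta^2/D$.

*Prediction shots.* Let $J$ be the set of positive indices that occur in a shot of either phase. By (7), each prediction shot satisfies
$$\delta^2\le8\langle x_0,v\rangle^2+16\max_{i\in J}\langle z_i,v\rangle^2+16|\mu|^2|v|^2+8|v|^4, \tag{8}$$
where an empty maximum is zero.

The variable $\langle x_0,v\rangle=\theta(|x_0'|^2-\eta^2|x_0''|^2)$ is $\theta\eta^2/D$ times a difference of two independent $\chi_D^2$ variables. Its second moment is thus at most $4\theta^2/D$. Since $\mathbb E|v|^4\le C\theta^4$, the last two terms of (8) also have mean at most $C\theta^2/D$.

To bound the maximum, condition on $(x_0,\mu)$. Each $\zeta_i=\sqrt D\langle z_i,v\rangle/|v|$ is centred Gaussian with variance at most one. The event $\{i\in J\}$ is independent of $z_i$, because the run does not depend on $z_i$ before the first shot that involves $i$. Training is independent of $x_0$ given $\mu$, so the conditional mean of $|J|$ is at most $2(B+B')$. Jensen's inequality gives, conditionally,
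$$\mathbb E\max_{i\in J}\zeta_i^2\le4\log\Big(1+\mathbb E\sum_{i\in J}e^{\zeta_i^2/4}\Big)\le4\log\big(1+2\sqrt2(B+B')\big).$$
As $\mathbb E|v|^2\le2\theta^2$, the prediction shots contribute at most $CB'\theta^2\log(B+B'+2)/D$. Substituting $\theta^2/D=b^4/D^3$ completes the proof. ∎

The two propositions combine as follows.

**Theorem 3** (Arbitrary Predictors). *Suppose that A1 and A3 hold. There are $c,\varepsilon_0>0$, depending only on the loss, such that for $R\ge1$ and $\varepsilon\le\varepsilon_0$, every $(R,\varepsilon)$-accurate learner satisfies*
$$B+B'\log(B+B'+2)\ge c\,\kappa^{-1}R^6\varepsilon^{-2-4/p}.$$

*Proof.* Let $u\in(0,1/2]$, to be chosen below. Use the family above with $b=u^{p-1}$ and with $Q_\pm$ from A3. Suppose that
$$\tilde B\le\frac{\eta^2D^3}{C\kappa b^2}, \tag{9}$$
where $C$ is the constant of Proposition 2. By Lemma 2, the posterior mean $\pi=\mathbb E[\tau_0\mid Z]$ satisfies $\mathbb E\pi^2\le17\eta^2b^2$.

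We also need higher moments of $\pi$. Given $(\mu,x_0)$, the rest of $Z$ is independent of $\tau_0$. Therefore
$$\mathbb E[\tau_0\mid Z,\mu]=\tanh\langle\mu,\Sigma^{-1}x_0\rangle .$$
Given $\mu$, the variable $\tau_0\langle\mu,\Sigma^{-1}x_0\rangle$ is Gaussian, with mean and variance both equal to $\langle\mu,\Sigma^{-1}\mu\rangle$. This quantity is at most $2D|\mu|^2/\eta^2$, which is distributed as $2b^2\chi^2_{2D}/D$. By Jensen's inequality, $\mathbb E|\pi|^k\le C_kb^k$ for every $k\ge0$. The Cauchy–Schwarz inequality now gives
$$\mathbb E|\pi|^q\le(\mathbb E\pi^2)^{1/2}(\mathbb E|\pi|^{2q-2})^{1/2}\le C_1\eta b^q,$$
where $C_1$ depends only on $q$.

The prediction $\hat y$ is a function of $Z$, and $y_0$ has law $Q_{\tau_0}$ given $(Z,\tau_0)$. By (2),
$$\mathbb E[\ell(\hat y,y_0)-\ell(0,y_0)]\ge-C_0C_1\eta u^p . \tag{10}$$
On the other hand, fix $t\in(0,1]$ with $2C_0t^{r-1}\le c_0/30$, and let $c_1=c_0t/30$. By (1) and Proposition 1,
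$$\mathbb E[\ell(tuf_\mu(x_0),y_0)-\ell(0,y_0)]\le u^p\big(-c_0t/15+2C_0t^r\big)\le-c_1u^p . \tag{11}$$

Choose
$$\eta=\min\Big\{1,\frac{c_1}{2C_0C_1}\Big\},\qquad u=\Big(\frac{4\varepsilon}{c_1}\Big)^{1/p},\qquad D=\Big\lfloor\Big(\frac{\eta R}{2u}\Big)^2\Big\rfloor .$$
For small $\varepsilon_0$, we have $u\le1/2$ and $D\ge2$. Also $\|tuf_\mu\|_K\le R$. By (10) and (11), the excess risk averaged over $\mu$ is at least $c_1u^p/2=2\varepsilon$, which contradicts accuracy.

Hence (9) fails. Its right side is at least $c\kappa^{-1}R^6u^{-4-2p}$, and the theorem follows. ∎

The kernel in this proof is a quantum kernel. Take unit vectors $\psi_x$ with $\langle\psi_x,\psi_{\tilde x}\rangle=e^{-|x-\tilde x|^2/4}$. Let $\varrho_x$ be the equal mixture of $\psi_x$ and one fixed state orthogonal to all of them. Then $K(x,\tilde x)=\operatorname{tr}(\varrho_x\varrho_{\tilde x})$.

### 3.4 The Optimal Number of Shots

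For $1<p\le2$, the *power loss* is $\ell(a,y)=\Psi_p(a-y)$, where $\Psi_p(t)=|t|^p/p$ for $|t|\le1$ and $\Psi_p(t)=|t|-1+1/p$ otherwise. The case $p=2$ is the Huber loss.

**Corollary 1.** *Fix shot laws that satisfy A1. For $R\ge1$ and sufficiently small $\varepsilon$, the least $\tilde B$ among $(R,\varepsilon)$-accurate learners has the following order.*

| Loss | Order |
|---|---|
| squared, logistic | $R^6\varepsilon^{-4}$ |
| power, $1<p<2$ | $R^6\varepsilon^{-2-4/p}$ |
| absolute, quantile, support vector regression with tube radius at most $1/2$ | $R^6\varepsilon^{-6}$ |
| Huber | between $R^6\varepsilon^{-4}$ and $R^6\varepsilon^{-4}\log^2(1/\varepsilon)$ |

*Proof.* The upper bounds follow from Theorems 1 and 2, where $B'\log(B+B'+2)$ is at most a constant times the stated bound on $B$. It remains to verify A3.

*Squared and logistic losses.* Take $p=r=q=2$, and let $Q_\tau$ be the point mass at $\tau$. For the squared loss, $L_\tau(a)=-\tau a+a^2/2$, and the mixture in (2) is at least $-\pi^2/2$. For the logistic loss, $L_\tau(a)=-\tau a/2+\log\cosh(a/2)\le-\tau a/2+a^2/8$. The minimum of the mixture is minus the divergence of $\mathrm{Bernoulli}((1+\pi)/2)$ from $\mathrm{Bernoulli}(1/2)$, which is at least $-\pi^2$.

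*Power losses, including Huber.* Take $r=p$ and $q=p/(p-1)$, and let $Q_\tau$ be uniform on $\{0,\tau\}$. By (3) with $H=2$, we have $L_\tau(a)\le-\tau a/2+2|a|^p$. By convexity, the mixture is at least $(\Psi_p(a)-\pi a)/2\ge-|\pi|^q/(2q)$.

*The remaining losses.* Take $p=q=1$ and $r=2$.

- For $\ell=(|a-y|-\upsilon)_+$ with $0\le\upsilon\le1/2$, let $Q_\tau$ be the point mass at $\tau(\upsilon+u)$, and let $c_0=1$.
- For the quantile loss at level $\varsigma\in(0,1)$, let $c_0=\min\{\varsigma,1-\varsigma\}$. Let $Q_\tau$ put mass $\varsigma-c_0\tau$ at $-u$ and the rest at $u$.

In both cases $L_\tau(a)=-c_0\tau a$ on $[-u,u]$, and every mixture attains its minimum on this interval. This gives (2). The Lipschitz property gives
$$L_\tau(a)\le-c_0\tau a+2(|a|-u)_+\le-c_0\tau a+a^2/(2u),$$
which is (1). ∎

The first three rows give the optimal training budget up to a constant whenever one prediction is cheaper than training by a logarithmic factor. With no restriction at all, they determine $B+B'$ up to one logarithm. In the worst case, a single prediction from scratch is therefore almost as costly as learning the whole function.

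For the hinge loss, (1) and (2) hold at the single scale $u=1$, with $p=q=1$, $r=2$ and $y=\tau$. The proof of Theorem 3 then gives $\tilde B\ge cR^6/\kappa$ for a fixed small $\varepsilon$ and all large $R$. This matches the dependence on $R$ in Theorem 2.

## 4 Training Support Vector Machines

We now consider the training problem of [4], with shots in place of exact entries. The algorithm receives labels $y_1,\ldots,y_n\in\{\pm1\}$, takes shots, and returns the coefficients of $\hat f=\sum_i\alpha_iK_{x_i}$. The objective is
$$F(f)=\frac1n\sum_{i=1}^n(1-y_if(x_i))_++\frac\lambda2\|f\|_K^2,$$
and $f^*$ denotes its minimizer.

**Theorem 4** (SVM Training). *Suppose that A1 holds, $\lambda\le1/30$ and $\varepsilon\le10^{-5}$. On every training set, $C(\lambda\varepsilon)^{-3}$ shots suffice to obtain $\mathbb EF(\hat f)-F(f^*)\le\varepsilon$. Any algorithm with this guarantee takes at least $c\kappa^{-1}(\lambda\varepsilon)^{-3}$ shots in expectation on some training set of size $n\le1/(\lambda\varepsilon)$.*

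*Proof.* **Upper bound.** We use the Pegasos update [15] with the weighted averaging of [11]. Start from $f_1=0$. At step $t$, draw a training example $(x,y)$ uniformly, let $a$ be the mean of $k$ probes of $f_t$ at $x$, and set
$$f_{t+1}=f_t-\frac2{\lambda(t+1)}\big(\lambda f_t+\ell'(a,y)K_x\big).$$
By induction, $f_t$ has weight at most $1/\lambda$. The vector in parentheses thus has norm at most 2, and $\mathbb E|a-f_t(x)|\le2/(\lambda\sqrt k)$.

As in the proof of Theorem 2, $\ell'(a,y)$ satisfies the subgradient inequality at $f_t(x)$ up to an error $2|a-f_t(x)|$. Let $d_t=\mathbb E\|f_t-f^*\|_K^2$. Expanding $d_{t+1}$ gives
$$\mathbb EF(f_t)-F(f^*)\le\frac{\lambda(t-1)}4d_t-\frac{\lambda(t+1)}4d_{t+1}+\frac4{\lambda(t+1)}+\frac4{\lambda\sqrt k}.$$
Multiply by $t$ and sum over $t\le N$. The average of the $f_t$ with weights proportional to $t$ then has error at most $8/(\lambda N)+4/(\lambda\sqrt k)$. Take $N=\lceil16/(\lambda\varepsilon)\rceil$ and $k=\lceil64/(\lambda\varepsilon)^2\rceil$.

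**Lower bound.** Put
$$D=\lfloor1/(10^5\lambda\varepsilon)\rfloor,\qquad h=1/(24D),\qquad \omega=h\sqrt D .$$
Let $e_c,e_*,e_0,e_1,\ldots,e_D$ be orthonormal. Set $\bar e=\frac35e_c+\frac14e_0$, and let $\xi=\sum_{j=1}^D\xi_je_j$ with independent uniform $\xi_j\in\{\pm h\}$. The kernel is the inner product of the following $n=12D$ feature vectors.

- For each $j$ and each sign, there are three copies of $\bar e\pm e_j/4$, with labels $+1,+1,-1$.
- For each $\tau=\pm1$, there are $3D$ copies of $\frac35e_c+\tau(\omega e_*+\xi)$, with label $\tau$.

All kernel values lie in $[1/4,1/2]$. We claim that the minimizer is
$$w^*=\frac{\bar e}{|\bar e|^2}+\frac\omega{2\lambda}e_* .$$
On the second group, its predictions are $144/169\pm\omega^2/(2\lambda)$. These lie in $(-1,1)$, since $\omega^2/(2\lambda)\le174\varepsilon$. That group therefore contributes the gradient $-(\omega e_*+\xi)/2$.

On the first group, its predictions equal 1, where the average loss of each triple has subdifferential $[-1/3,1/3]$. Choose the slopes $-2\lambda/|\bar e|^2\pm4D\xi_j$, which lie in this interval. Each triple has mass $1/(4D)$, so the group contributes $-\lambda\bar e/|\bar e|^2+\xi/2$. The two contributions and $\lambda w^*$ sum to zero, which proves the claim.

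The output $\hat w$ has coordinate $U\omega$ along $e_*$ and coordinate $U\xi_j+V_j$ along $e_j$, where $U$ and $V_j$ are determined by the coefficients $\alpha$. Guess $\xi_j$ by $-h\operatorname{sign}(V_j)$, with $\operatorname{sign}(0)=1$, and let $M$ be the number of wrong guesses.

If $U\ge1/(4\lambda)$, each wrong guess contributes at least $h^2/(16\lambda^2)$ to $|\hat w-w^*|^2$. Otherwise, the coordinate along $e_*$ contributes at least $Dh^2/(16\lambda^2)$. In both cases,
$$|\hat w-w^*|^2\ge\frac{Mh^2}{16\lambda^2}. \tag{12}$$

We bound $\mathbb EM$ by Assouad's method, as is done for adaptive sensing in [2]. Each kernel entry depends on at most one sign $\xi_j$, and it changes by $h/2$ when that sign is flipped. Let $\mathrm{KL}_j$ be the divergence between the transcripts before and after this flip, averaged over $\xi$. If the expected number of shots is at most $B$ for every $\xi$, then $\sum_j\mathrm{KL}_j\le\kappa Bh^2/4$.

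For $B\le2D/(\kappa h^2)=1152D^3/\kappa$, Pinsker's and Jensen's inequalities give
$$\mathbb EM\ge\frac12\sum_{j=1}^D\Big(1-\sqrt{\mathrm{KL}_j/2}\Big)\ge\frac D4 .$$
By (12) and strong convexity, the expected error is at least $Dh^2/(128\lambda)=1/(73728\lambda D)>\varepsilon$. ∎

The lower bound was proved through the distance to $f^*$. Taking $\varepsilon=\lambda\delta^2/2$ therefore shows that $\Theta((\lambda\delta)^{-6})$ shots are necessary and sufficient for $\mathbb E\|\hat f-f^*\|_K^2\le\delta^2$, in the worst case over $n$. The kernel norm dominates the uniform norm. For fixed $\lambda$, this replaces the conditional primal bound $O(\min\{n^2/\delta^6,\delta^{-10}\})$ of [7] by an unconditional $O(\delta^{-6})$.

## 5 Conclusion

We determined the number of noisy kernel evaluations needed for prediction under the usual regression losses and the logistic loss, and for SVM training. For prediction, the lower bound does not depend on the form of the predictor, and it is attained by simple averaging schemes.

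Three gaps remain. For the Huber loss, our bounds differ by $\log^2(1/\varepsilon)$. When most of the work is done after the test point arrives, the lower bound loses one logarithm. For the hinge loss and arbitrary predictors, we have settled the dependence on $R$ but not on $\varepsilon$. In addition, our model measures one kernel entry at a time, so coherent quantum procedures such as amplitude estimation fall outside the lower bounds.
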